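\documentclass[letterpaper,twocolumn,10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\setlist{nolistsep}

\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\T}{\widetilde{T}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{DistCache Revisited: A Short Proof of Load Balancing\\ for Two-Layer Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DistCache stores each hot object at two hashed cache nodes, one in each of two layers, and sends each query to the node with the shorter queue. Its main theorem says that the sustainable query rate grows linearly with the number $m$ of nodes per layer. The original proof combines graph expansion, a decomposition of the workload, network flows, and a stability theorem from queuing theory.

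We prove the theorem with one union bound and one drift inequality. The model is the original one: Poisson arrivals, exponential service at rate $\T$, fully random hash functions, and a workload fixed independently of them in which no object has rate above $\T/2$. For any number of objects and any total rate up to $m\T/2$, we show that the queues are stationary with probability at least $1-22/m^2$. A sharper estimate in the same argument allows total rate $m\T$, with probability $1-O(m^{-2})$.
\end{abstract}

\section{Introduction}

Large storage systems see skewed workloads, and a cache of hot objects keeps their servers from being overloaded~\cite{fan}. Once the cache itself spans many nodes, those nodes must be balanced too. Liu et al.~\cite{distcache} designed DistCache for this purpose. It partitions the hot objects twice, with independent hash functions, and routes queries by the power-of-two-choices. They prove that, with high probability, it sustains a constant fraction of the total cache capacity under any fixed query distribution that does not put too much load on a single object.

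Their proof is long compared with the mechanism. It first shows that the queries can be split statically between the layers. This is done for equal query rates and then extended to arbitrary rates through a sequence of reductions. An external theorem on queuing networks then passes from the static split to the actual routing rule.

We present a proof that never constructs a split. It looks only at the traffic \emph{confined} to a set of nodes, meaning the queries that have both of their choices in the set. This quantity is linear in the query rates, so one Chernoff bound controls it for equal and unequal rates alike. It also governs the queues directly: the drift of the sum of squared queue lengths is expressed through the traffic confined to the sets of long queues.

The techniques are classical, and \S\ref{sec:related} gives their sources. Our contribution is the short route through them, which gives the following.

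\begin{itemize}[leftmargin=*]
\item A complete proof of the DistCache theorem in its original model (\S\ref{sec:analysis}). The only result it cites is Foster's criterion for Markov chains.
\item Explicit constants under the same per-object rate limit. The theorem holds with $\alpha=1/2$, failure probability at most $22/m^2$, and no bound on the number of objects.
\item An optional refinement to $\alpha=1$ (Appendix~\ref{app:one}), the value that Liu et al.\ suggest for practice.
\end{itemize}

\section{Background and Motivation}

\subsection{The DistCache Guarantee}
\label{sec:model}

\para{System model.} We use the model of~\cite[\S3.2, \S A.3]{distcache}. The set $V=A\cup B$ of cache nodes consists of two disjoint layers of $m$ nodes each. There are $k$ objects, a query distribution $P=(p_i)$, and a total query rate $R$. Object $i$ is cached at $h_0(i)\in A$ and at $h_1(i)\in B$. All $2k$ hash values are independent and uniform in their layers, and $P$ is fixed before they are drawn.

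Queries for the objects arrive as independent Poisson processes with rates $r_i=p_iR$. A query for object $i$ joins the shorter of the queues at $h_0(i)$ and $h_1(i)$. Ties are broken at random, or by any fixed rule. Each node serves its queue with independent exponential service times of rate $\T$.

Given the hash functions, the vector $x=(x_v)_{v\in V}$ of queue lengths is a continuous-time Markov chain. A node that caches no object of positive rate can only drain, so we take its queue to be empty. The chain is then irreducible: arrivals can make all other queues arbitrarily long, and departures can then lead to any given state. The system is \emph{stationary} if this chain is positive recurrent.

\para{Goal.} The main theorem of~\cite{distcache} asserts that there is a constant $\alpha>0$ with the following property. Fix constants $\beta$ and $0<\epsilon<1$, let $k\le m^\beta$ and $R=(1-\epsilon)\alpha m\T$, and let $P$ satisfy $\max_i p_iR\le\T/2$. Then the system is stationary with probability $1-o(1)$ as $m\to\infty$.

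\subsection{Existing Analysis}

\para{The static split.} Liu et al.\ first obtain a \emph{perfect matching}, that is, a division of each $r_i$ between its two nodes that loads no node above $\T$. For equal rates they prove an expansion property, with separate estimates for small and large sets, and apply Hall's theorem. For general rates they introduce scaled families of random graphs, couple them, round the rates geometrically, and decompose the workload into logarithmically many subproblems. Their failure probability is $o(m^{-0.6})$, for a small unspecified $\alpha$.

\para{From the split to the queues.} They then derive a traffic condition on sets of nodes and invoke the stability theorem of~\cite{foss,foley}. Cruise, Jonckheere and Shneer~\cite{cjs} later gave a short proof of this step. Their proof starts from a static split, so it leaves the longer half of the analysis in place.

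\section{Proof of Load Balancing}

\subsection{Key Idea}

Choose the unit of time so that $\T=2$. The per-object limit then reads $r_i\le1$. For $Q\subseteq V$, the rate of the traffic confined to $Q$ is
\[
\lambda(Q)=\sum_{i:\ h_0(i),\,h_1(i)\in Q} r_i .
\]
Call a nonempty set $Q$ \emph{overloaded} if $\lambda(Q)\ge2|Q|$, that is, if this traffic reaches the capacity of $Q$. We show that overloaded sets are unlikely to exist, and that nothing else can prevent stationarity.

\subsection{Analysis}
\label{sec:analysis}

\para{Step 1: no set is overloaded.}

\begin{lemma}\label{lem:sets}
If $0\le r_i\le1$ for all $i$ and $R=\sum_i r_i\le m$, then an overloaded set exists with probability at most $22/m^2$.
\end{lemma}

\begin{proof}
Fix a set $Q$ of size $s$. We may assume $2\le s\le m/2$, since $\lambda(Q)=0$ when $s=1$, and $\lambda(Q)\le m$ always. Each object has both of its nodes in $Q$, independently of the others, with probability
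\[
q=\frac{|Q\cap A|\,|Q\cap B|}{m^2}\le\frac{s^2}{4m^2}.
\]
Let $z=8m/s>1$, so that $qzR\le2s$. Convexity gives $z^r-1\le r(z-1)\le rz$ for $0\le r\le1$. Hence
\[
\E\,z^{\lambda(Q)}=\prod_i\bigl(1+q(z^{r_i}-1)\bigr)\le e^{qzR}\le e^{2s},
\]
and Markov's inequality gives $\Pr[\lambda(Q)\ge2s]\le(e/z)^{2s}$.

There are $\binom{2m}{s}\le(2em/s)^s$ sets of size $s$. One of them is therefore overloaded with probability at most
\[
\Bigl(\frac{2em}{s}\Bigr)^{s}\Bigl(\frac{es}{8m}\Bigr)^{2s}
=\Bigl(\frac{e^3}{32}\cdot\frac sm\Bigr)^{s}
\le\frac{s^2}{m^2}\,2^{2-s},
\]
where we used $e^3<32$ and $s/m\le1/2$. Finally, $\sum_{s\ge2}s^2\,2^{2-s}=22$.
\end{proof}

\para{Step 2: the queues drain.} For a Markov chain and a function $\Phi$ on its states, the \emph{drift} is
\[
\Delta\Phi(x)=\sum_y \mathrm{rate}(x\to y)\,\bigl(\Phi(y)-\Phi(x)\bigr).
\]
We use Foster's criterion~\cite{foster,bremaud} in the following form, which is the discrete-time statement applied to the uniformized chain. \emph{Consider an irreducible chain on a countable set, with bounded total jump rates and finitely many possible jumps from each state. If some $\Phi\ge0$ has $\Delta\Phi\le-1$ outside a finite set, then the chain is positive recurrent.}

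\begin{lemma}\label{lem:drift}
If no set is overloaded, then the system is stationary.
\end{lemma}

\begin{proof}
There are finitely many sets, so some $\delta>0$ satisfies $\lambda(Q)\le(2-\delta)|Q|$ for all $Q\subseteq V$.

Fix a state $x$ and write $|x|=\sum_v x_v$. Let $y_i=\min(x_{h_0(i)},x_{h_1(i)})$ be the length of the queue that a query for object $i$ would join, and let $Q_t=\{v:x_v\ge t\}$ for integers $t\ge1$. Both nodes of object $i$ lie in $Q_t$ exactly when $t\le y_i$. Therefore
\begin{equation}\label{eq:levels}
\begin{split}
\sum_i r_iy_i&=\sum_{t\ge1}\lambda(Q_t)\\
&\le(2-\delta)\sum_{t\ge1}|Q_t|=(2-\delta)|x|.
\end{split}
\end{equation}
Take $\Phi(x)=\sum_v x_v^2$. An arrival for object $i$ raises $\Phi$ by $2y_i+1$, and a departure from node $v$ lowers it by $2x_v-1$. By~\eqref{eq:levels},
\begin{align*}
\Delta\Phi(x)&=\sum_i r_i(2y_i+1)-2\sum_{v:\,x_v>0}(2x_v-1)\\
&\le R+4m-2\delta|x|.
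\end{align*}
This is at most $-1$ for all but finitely many $x$. The total jump rate is at most $R+4m$, so Foster's criterion applies.
\end{proof}

\para{Step 3: main theorem.}

\begin{theorem}\label{thm:main}
In the model of \S\ref{sec:model}, let $m$ and $k$ be arbitrary, and fix any $P$ and $R$ with
\[
\max_i p_iR\le\T/2\qquad\text{and}\qquad R\le m\T/2 .
\]
Then the system is stationary with probability at least $1-22/m^2$ over the hash functions.
\end{theorem}

\begin{proof}
With $\T=2$, these are the hypotheses of Lemma~\ref{lem:sets}. Now apply Lemma~\ref{lem:drift}.
\end{proof}

\emph{Interpretation.} Taking $R=(1-\epsilon)m\T/2$ gives the main theorem of~\cite{distcache} with $\alpha=1/2$, for every $\epsilon$ and every $\beta$.

\subsection{Remarks}

\begin{itemize}[leftmargin=*]
\item \textbf{Order of quantifiers.} The distribution $P$ is fixed before the hash functions, as it is in the proof of~\cite{distcache}. The theorem would be false in the other order. For $k=m^3$ and large $m$, some five objects always share the same pair of nodes. Give each of them rate $\T/2$ and spread the remaining traffic evenly. That pair then receives rate at least $5\T/2$ and has capacity $2\T$.

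\item \textbf{Few objects.} For $k\le m$, one event does cover all admissible $P$ at once. Apply Lemma~\ref{lem:sets} with every $r_i=1$, and note that lowering rates cannot create an overloaded set.

\item \textbf{The perfect matching.} Lemma~1 of~\cite{distcache} now follows from the theorem. Divide each $r_i$ according to the stationary rates at which its queries join its two nodes. The inflow of a node equals its outflow, which is at most $\T$. This observation appears in~\cite{cjs}.

\item \textbf{The constant.} We chose $\alpha=1/2$ to keep the arithmetic short. Appendix~\ref{app:one} reaches $\alpha=1$. No $\alpha>2$ is possible, because the total capacity is $2m\T$.
\end{itemize}

\section{Related Work}
\label{sec:related}

\para{Random duplicate allocation.} Lemma~\ref{lem:sets} follows the method of Sanders, Egner and Korst~\cite{sek}. They store each block on two random disks and control the ``unavoidable load'' of every set of disks by Chernoff and union bounds. Sanders~\cite{sanders} extends that analysis to blocks of variable size. Similar counts underlie cuckoo hashing with buckets~\cite{dw,mp}, and Bossuat et al.~\cite{tethys} analyze weighted items that are split between two random buckets by a maximum flow. These works aim at a static assignment, generally at nearly optimal capacity or with a stash. The DistCache theorem asks only for a constant fraction of capacity, which lets a single estimate cover all set sizes. The convexity bound that absorbs the weights is the standard one, as in Hoeffding~\cite{hoeffding}.

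\para{Stability of shortest-queue routing.} The statement of Lemma~\ref{lem:drift} is a special case of the results of Foss and Chernova~\cite{foss} and Foley and McDonald~\cite{foley}. The closest proof is that of Cruise, Jonckheere and Shneer~\cite{cjs}, whose quadratic function and drift computation we use. They bound $\sum_i r_iy_i$ by comparison with a static split, and obtaining such a split from Lemma~\ref{lem:sets} would take a max-flow argument. Equation~\eqref{eq:levels} removes that step. Summing over level sets is itself a familiar device, used for example in the densest subgraph problem~\cite{charikar} and in drift arguments for constrained load balancing~\cite{rm}.

\para{Replicated storage.} Akta\c{s} et al.~\cite{aktas} study the static balance of regular replication schemes under random demands. Agrawal et al.~\cite{agrawal} study rejection rates and latency with bounded queues, when repeated requests reuse the same servers. Their models and guarantees differ from the one considered here.

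\section{Conclusion}

The DistCache theorem rests on two facts. Random hashing is unlikely to confine too much of a fixed workload to any set of nodes. When no set is overloaded, shortest-queue routing drives the sum of squared queue lengths down whenever it is large. Each fact has a direct proof, and together they give the theorem with explicit constants and for any number of objects.

\begin{thebibliography}{99}
\small

\bibitem{fan} B.~Fan, H.~Lim, D.~G. Andersen, and M.~Kaminsky. Small cache, big effect: Provable load balancing for randomly partitioned cluster services. In \emph{ACM SoCC}, 2011.

\bibitem{distcache} Z.~Liu, Z.~Bai, Z.~Liu, X.~Li, C.~Kim, V.~Braverman, X.~Jin, and I.~Stoica. DistCache: Provable load balancing for large-scale storage systems with distributed caching. In \emph{USENIX FAST}, 2019. Full version: arXiv:1901.08200.

\bibitem{foss} S.~Foss and N.~Chernova. On the stability of a partially accessible multi-station queue with state-dependent routing. \emph{Queueing Systems}, 29:55--73, 1998.

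\bibitem{foley} R.~D. Foley and D.~R. McDonald. Join the shortest queue: Stability and exact asymptotics. \emph{Annals of Applied Probability}, 11:569--607, 2001.

\bibitem{cjs} J.~Cruise, M.~Jonckheere, and S.~Shneer. Stability of JSQ in queues with general server-job class compatibilities. arXiv:2001.09921, 2020.

\bibitem{foster} F.~G. Foster. On the stochastic matrices associated with certain queuing processes. \emph{Annals of Mathematical Statistics}, 24:355--360, 1953.

\bibitem{bremaud} P.~Br\'emaud. \emph{Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues}. Springer, 1999.

\bibitem{sek} P.~Sanders, S.~Egner, and J.~Korst. Fast concurrent access to parallel disks. In \emph{ACM-SIAM SODA}, 2000.

\bibitem{sanders} P.~Sanders. Reconciling simplicity and realism in parallel disk models. Technical report ALCOMFT-TR-01-82, 2001.

\bibitem{dw} M.~Dietzfelbinger and C.~Weidling. Balanced allocation and dictionaries with tightly packed constant size bins. \emph{Theoretical Computer Science}, 380:47--68, 2007.

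\bibitem{mp} B.~Minaud and C.~Papamanthou. Note on generalized cuckoo hashing with a stash. arXiv:2010.01890, 2020.

\bibitem{tethys} A.~Bossuat, R.~Bost, P.-A. Fouque, B.~Minaud, and M.~Reichle. SSE and SSD: Page-efficient searchable symmetric encryption. In \emph{CRYPTO}, 2021.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{charikar} M.~Charikar. Greedy approximation algorithms for finding dense components in a graph. In \emph{APPROX}, 2000.

\bibitem{rm} D.~Rutten and D.~Mukherjee. Load balancing under strict compatibility constraints. arXiv:2008.07562, 2020.

\bibitem{aktas} M.~F. Akta\c{s}, A.~Behrouzi-Far, E.~Soljanin, and P.~Whiting. Evaluating load balancing performance in distributed storage with redundancy. arXiv:1910.05791, 2019.

\bibitem{agrawal} K.~Agrawal, W.~Kuszmaul, Z.~Wang, and J.~Zhao. Distributed load balancing in the face of reappearance dependencies. In \emph{ACM SPAA}, 2024.

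\end{thebibliography}

\appendix
\section{Raising the Constant to One}
\label{app:one}

This section is not needed for Theorem~\ref{thm:main}. It doubles the admissible rate by sharpening the moment estimate in Step~1.

\begin{theorem}
In the model of \S\ref{sec:model}, let $m$ and $k$ be arbitrary, and fix any $P$ and $R$ with $\max_i p_iR\le\T/2$ and $R\le m\T$. Then the system is stationary with probability at least $1-7000/m^2$ over the hash functions.
\end{theorem}

\begin{proof}
Set $\T=2$, so that $r_i\le1$ and $R\le2m$. By Lemma~\ref{lem:drift}, it suffices to bound the probability that an overloaded set exists. Only sizes $2\le s\le m$ matter.

Fix $Q$ of size $s$, and put $u=s/(2m)\le1/2$ and $z=4/u$. The probability $q$ from Lemma~\ref{lem:sets} satisfies $q\le u^2$. Concavity of $w\mapsto w^{r_i}$ gives $1-q+qz^{r_i}\le(1-q+qz)^{r_i}$, so
\[
\E\,z^{\lambda(Q)}\le(1+qz)^R\le(1+4u)^{s/u}.
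\]
There are at most $(e/u)^s$ sets of size $s$. By Markov's inequality, one of them is overloaded with probability at most $f(u)^s$, where
\[
f(u)=\frac{eu}{16}\,(1+4u)^{1/u}.
\]
The function $f$ is nondecreasing for $u>0$. Indeed,
\[
u^2(\ln f)'(u)=u+\frac{4u}{1+4u}-\ln(1+4u),
\]
and the right side vanishes at $0$ and has derivative $\bigl(1-\frac{2}{1+4u}\bigr)^2\ge0$. Hence $f(u)\le f(1/2)=9e/32<4/5$. Also $f(u)\le e^5u/16\le5s/m$. The failure probability is therefore at most
\[
\sum_{s\ge2}\Bigl(\frac{5s}{m}\Bigr)^2\Bigl(\frac45\Bigr)^{s-2}=\frac{7000}{m^2}.\qedhere
\]
\end{proof}

\end{document}
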